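# Vertex Nomination, Undetectable Attacks, and a Doubly Logarithmic Threshold for Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertex nomination (VN), one is handed vertices of interest in a graph $G_1$ and must rank the vertices of a second graph $G_2$ so that their counterparts come first. Agterberg et al. showed that, over all nominatable distributions, the success of a VN scheme cannot be verified without supervision. They concluded that a successful adversarial attack cannot be recognized. We determine how far this conclusion extends when their adversary acts on a dense $\rho$-correlated stochastic blockmodel with $n$ vertices.

Suppose that the adversary must leave $t$ vertices untouched, among them the vertices of interest, and may rewrite everything else. For every $\rho\in(0,1)$, unsupervised verification passes from impossible to possible at
$$t=\log_2\log n+2\log_2\log\log n+O(1).$$
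Below this threshold, we construct an attack that keeps the vertices of interest off any nomination list of length $o(n)$ and that no test can detect. Above it, a single test certifies nominations against all adversaries. When $\rho=1$, six untouched vertices suffice and five do not.

## 1 Introduction and Background

Let $G_1$ and $G_2$ be two networks on related populations, and let $V^*\subset V(G_1)$ be a set of vertices of interest (v.o.i.). A vertex nomination scheme orders the vertices of $G_2$, and it succeeds if the counterparts of $V^*$ appear near the top. Agterberg, Park, Larson, White, Priebe and Lyzinski [1] introduced an adversary into this problem. It selects a set $V_{\mathcal A}$ of vertices of $G_2$ and modifies edges among them. They asked whether a practitioner without labels can tell if a scheme is still working, and they answered in the negative [1, Section 2.3.2].

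Their argument compares two distributions that differ in which vertices of $G_2$ play the role of the v.o.i. An adversary who controls the v.o.i. can realize this by exchanging labels. However, the attacks of main concern in [1] are *influencer attacks*, which cannot alter any edge at a v.o.i. The argument does not say whether such an attack can be both harmful and invisible.

We settle this question for the correlated blockmodel used in [1]. Specifically, we

1. construct an undetectable influencer attack that reduces the recall of any given rule to zero at every sublinear list length;
2. prove a matching lower bound on the size of every harmful undetectable attack, which determines the least possible $|V_{\mathcal A}|$ up to an additive constant as
$$n-\log_2\log n-2\log_2\log\log n+O(1);$$
3. find the exact threshold for perfectly correlated graphs.

The first result gives the impossibility of [1] in its strongest form. The second shows that it fails once the adversary leaves a few more vertices alone.

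### 1.1 Motivating example

Suppose that the adversary need only leave a single v.o.i. $v^*$ untouched. It finds another vertex $u$ of the same degree in $G_2$, and a permutation $\psi$ taking $v^*$ to $u$ and the neighbors of $v^*$ to those of $u$. It then outputs the graph $H(x,y)=G_2(\psi x,\psi y)$. No edge at $v^*$ has changed and $H$ is isomorphic to $G_2$, yet $v^*$ now has the structural position of $u$.

To leave $t$ vertices untouched in this way, the adversary needs two $t$-tuples whose neighborhoods have Venn diagrams with the same $2^t$ cell sizes. Such coincidences do not occur for $t\geq6$. When $\rho<1$, however, the adversary can manufacture one by editing a few rows of the adjacency matrix, since small edits are masked by the noise between $G_1$ and $G_2$.

Heuristically, spreading the edits over $t$ rows costs about $2^t/t$ in relative entropy. Choosing those rows secretly conceals a cost of about $t\log n$. The two quantities balance when $2^t\asymp t^2\log n$. We prove that this is the threshold.

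### 1.2 Background

Consistency for VN was formalized in [2] and extended to several v.o.i. and to adversaries in [1]. The closest result to ours is the lemma in [1, Section 2.3.2]. It gives two nominatable sequences under which label-agnostic estimators have the same law, while the number of retrieved v.o.i. has different laws. The sequel [3] develops regularizers for particular random contaminations.

In graph matching, Ameen and Hajek [4] consider an adversary who may change any edge with at least one corrupted endpoint. Their Theorem 9 exchanges corrupted vertices to rule out error-free matchings of linear size. Li [5] gives an efficient matching algorithm when a principal submatrix of order $o(n/\log^{20}n)$ is corrupted. Fishkind et al. [6] propose a conjectural criterion for trusting a match when there is no adversary. To our knowledge, no threshold for verification was previously known.

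We borrow several ideas. The distinction between direct and influencer attacks is from [7]. A decoder that may either answer or report tampering is standard in authentication over adversarial channels [8]. Describing vertices by their adjacencies to a small set goes back to [9], and robust asymmetry of random graphs to [10]. Our attack transports one histogram to another by solving a Poisson equation, as in random Euclidean matching [11]. We analyze it by the second moment method for mixtures [12].

**Notation.** Logarithms are natural unless a base is shown, and w.h.p. means with probability tending to one.

| Notation | Description |
|---|---|
| $G(e)$, $G(x,y)$ | Edge indicator, with $G(x,x)=0$ |
| $G^\pi$ | The graph with $G^\pi(x,y)=G(\pi x,\pi y)$ |
| $d(G,G')$ | Number of pairs on which two graphs differ |
| $t$-tuple | An ordered list $S=(s_1,\dots,s_t)$ of distinct vertices |
| $S$-pattern of $x\notin S$ | $\sigma_S^G(x)=(G(s_i,x))_{i\le t}\in\{0,1\}^t$ |
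| $N_S^G(\sigma)$ | Number of $x\notin S$ with $S$-pattern $\sigma$ in $G$ |
| $\sigma\oplus i$ | $\sigma$ with coordinate $i$ flipped |
| $\tau_n$ | $\log_2\log n+2\log_2\log\log n$ |

## 2 Vertex Nomination and Verification

We work with the blockmodel of [1], conditioned on its block memberships.

**Definition 1 (Correlated blockmodel).** Fix $K\ge1$, $\beta>0$, $\eta\in(0,1/2]$, $\rho\in(0,1]$ and a symmetric matrix $B\in[\eta,1-\eta]^{K\times K}$. Let $V=[n]$, and let $b:V\to[K]$ give each block at least $\beta n$ vertices. For $e=\{x,y\}$ put $P(e)=B_{b(x),b(y)}$. The pairs $(G_1(e),G_2(e))$ are independent over $e$, with Bernoulli$(P(e))$ marginals and correlation $\rho$.

The v.o.i. are $V^*=\{v_1,\dots,v_\nu\}$, with $\nu$ fixed. All constants may depend on $K,\beta,\eta,B,\rho$ and $\nu$. The practitioner knows the clean distribution.

**Definition 2 (Sparing adversary).** As in [1], an adversary computes a graph $H$ on $V$ and a set $V_{\mathcal A}\subset V$ from $G_2$ and an independent random variable $U$. It must have $H(e)=G_2(e)$ unless both endpoints of $e$ lie in $V_{\mathcal A}$. We call it *$t$-sparing* if $V^*\cap V_{\mathcal A}=\emptyset$ and $|V_{\mathcal A}|\le n-t$ always hold.

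The adversary chooses which other vertices to spare and does not reveal them. *Clean data* come from the trivial adversary, with $H=G_2$ and $V_{\mathcal A}=\emptyset$.

The practitioner observes $(G_1,\mathfrak o(H))$, where the obfuscating function $\mathfrak o:V\to W$ is an independent uniform bijection. A VN rule $\Phi$ returns an ordering of $W$, possibly using auxiliary randomness. Its level-$k_n$ verification function [1] is
$$h=\sum_{v\in V^*}\mathbb 1\{\operatorname{rank}_\Phi(\mathfrak o(v))\le k_n\}.$$

**Definition 3 (Verifiability).** Level-$(k_n)$ nomination is *verifiable against $t_n$-sparing adversaries* if there are a rule $\Phi$ and an estimator $\hat h$, computed from the observed data and the list, such that

- (a) $h=\nu$ w.h.p. on clean data;
- (b) $\hat h-h\to0$ in probability under every sequence of $t_n$-sparing adversaries.

Thus an attack may defeat the rule, but the practitioner must know when it has.

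**Theorem 4.** *Let $\rho\in(0,1)$. There is a constant $C$ such that the following hold whenever $\nu\le k_n=o(n)$.*

*i. If $t_n\le\tau_n-C$, level-$(k_n)$ nomination is not verifiable against $t_n$-sparing adversaries.*

*ii. If $t_n\ge\tau_n+C$, it is verifiable.*

The densities, the block structure and the correlation affect only $C$. The two parts are proved in Sections 3.1 and 3.2. Without noise, the threshold is bounded.

**Theorem 5.** *Let $\rho=1$ and $\nu=1$. For a fixed integer $t$, level-$1$ nomination is verifiable against $t$-sparing adversaries if and only if $t\ge6$.*

The proof is in Appendix C.

**Remark 6 (Verification versus recovery).** At the threshold of Theorem 4, successful nomination under attack is far out of reach. Fix $T\supset V^*$ of size $O(\log\log n)$. W.h.p., $n^{1-o(1)}$ vertices outside $T$ have the same neighbors in $T$ as $v_1$. The adversary can give all of them the neighborhood of $v_1$ while sparing $T$. It thereby hides $v_1$ among $n^{1-o(1)}$ twins.

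## 3 Adversarial Verification

### 3.1 An Undetectable Contamination Model

Let $\rho<1$, $t=\lfloor\tau_n-C\rfloor$ and $r=t-\nu$. Fix distinct *targets* $u_1,\dots,u_\nu\notin V^*$ with $b(u_i)=b(v_i)$. The following adversary gives each $v_i$ the structural position of $u_i$.

**Step 1: choose secret rows.** Draw distinct $x_1,\dots,x_r,y_1,\dots,y_r$ uniformly from block 1, avoiding the v.o.i. and the targets. Put
$$T=(v_1,\dots,v_\nu,x_1,\dots,x_r),\qquad T'=(u_1,\dots,u_\nu,y_1,\dots,y_r).$$
Let $\phi$ exchange $T$ and $T'$ coordinatewise. Let $O=V\setminus(T\cup T')$, and let $O_a$ be its part in block $a$.

Let $z_a(\sigma)$ and $z'_a(\sigma)$ count the vertices of $O_a$ whose $T$-pattern, respectively $T'$-pattern, in $G_2$ is $\sigma$. Both patterns of such a vertex have the same product law $w_a=\bigotimes_i\mathrm{Bernoulli}(p_{a,i})$.

**Step 2: compute a flow from $z_a$ to $z'_a$.** For $I\subset[t]$ define
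$$\chi_{a,I}(\sigma)=\prod_{i\in I}\frac{\sigma_i-p_{a,i}}{\sqrt{p_{a,i}(1-p_{a,i})}},\qquad \alpha_a(I)=\sum_\sigma\big(z_a(\sigma)-z'_a(\sigma)\big)\chi_{a,I}(\sigma).$$
The $\chi_{a,I}$ form an orthonormal basis of $L^2(w_a)$, and $\alpha_a(\emptyset)=0$. For $I\neq\emptyset$, let $I^\circ=I\setminus[\nu]$ if this set is nonempty, and $I^\circ=I$ otherwise. Put
$$f_a(\sigma,i)=w_a(\sigma)\sum_{I:\,i\in I^\circ}\frac{\alpha_a(I)}{|I^\circ|}\chi_{a,I}(\sigma).$$
The use of $I^\circ$ assigns the work to secret rows whenever possible.

For $i\in I$, the function $w_a\chi_{a,I}$ changes sign when coordinate $i$ is flipped. This and the basis expansion of $(z_a-z'_a)/w_a$ give
$$f_a(\sigma,i)=-f_a(\sigma\oplus i,i),\qquad \sum_i f_a(\sigma,i)=z_a(\sigma)-z'_a(\sigma).\tag{1}$$
By the integrality theorem for network flows, there is an integer-valued $\bar f$ satisfying (1) with $|\bar f-f|\le1$. Fix a rounding rule under which $-f$ is rounded to $-\bar f$.

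**Step 3: check the cost.** Define
$$\mathcal E_0=\sum_a\sum_{\emptyset\ne I\subset[\nu]}\frac{\alpha_a(I)^2}{|I^\circ|^2},\qquad \mathcal E_1=\sum_a\sum_{I\not\subset[\nu]}\frac{\alpha_a(I)^2}{|I^\circ|^2},\qquad \Lambda=\sum_{I\not\subset[\nu]}\frac1{|I^\circ|^2}.$$
With $M=\log n$, call the configuration *good* if
$$\mathcal E_0\le Mn,\qquad \mathcal E_1\le3n\Lambda,\qquad \min\{z_a(\sigma),z'_a(\sigma)\}\ge\tfrac12\beta n\,w_a(\sigma)\ \text{ for all }a,\sigma.\tag{2}$$
If it is not good, set $H=G'=G_2$ and $V_{\mathcal A}=\emptyset$, and stop.

**Step 4: exchange the two histograms.** Form $G'$ from $G_2$ as follows.

- For each $(a,\sigma)$, choose uniformly $t$ disjoint subsets of the vertices of $O_a$ with $T$-pattern $\sigma$, the $i$-th of size $\max\{\bar f_a(\sigma,i),0\}$. Flip the adjacencies between the $i$-th subset and the $i$-th vertex of $T$.
- Independently, do the same for $T'$ with $-\bar f$.
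- On pairs inside $T\cup T'$, set $G'=G_2^\phi$.

Appendix A shows that the cells are large enough for these choices. By (1), the $T$-patterns in $G'$ have counts $z'_a$, and the $T'$-patterns have counts $z_a$.

**Step 5: relabel.** We can therefore extend $\phi$ to a permutation $\psi$ of $V$ with $\sigma_{T'}^{G'}(\psi x)=\sigma_T^{G_2}(x)$ for all $x\in O$. Output $H=(G')^\psi$ and $V_{\mathcal A}=V\setminus T$.

The graph $H$ agrees with $G_2$ on every pair meeting $T$, so this adversary is $t$-sparing.

**Theorem 7.** *Let $\rho<1$ and let $C$ be large enough. For any sequence of targets, the following hold.*

*i. The graphs $\mathfrak o(H)$ and $\mathfrak o(G_2)$ have exactly the same law.*

*ii. Let $\mathbb Q_n$ be the law of $\big(G_1,\mathfrak o(H),(\mathfrak o(v_i))_i\big)$, and let $\mathbb P_n$ be the law of $\big(G_1,\mathfrak o(G_2),(\mathfrak o(u_i))_i\big)$. If $\mathbb P_n(E_n)\to0$, then $\mathbb Q_n(E_n)\to0$.*

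The proof is in Appendix A. Part ii extends to events involving independent randomness, by Markov's inequality applied to their conditional probabilities.

**Corollary 8.** *For every rule $\Phi$ and every $k_n=o(n)$, there are targets for which $h=0$ w.h.p. under this attack. Every test whose false alarm probability on clean data tends to zero detects the attack with probability tending to zero.*

*Proof.* Run $\Phi$ on clean data and choose the targets uniformly and independently of the data. Some $\mathfrak o(u_i)$ is in the top $k_n$ with probability at most $\nu k_n/(\beta n-\nu)=o(1)$. Fix targets for which this probability is at most its average. Both claims now follow from Theorem 7.ii. ∎

*Proof of Theorem 4.i.* Suppose that $(\Phi,\hat h)$ satisfies Definition 3. Then $\hat h>1/2$ w.h.p. on clean data. Under the attack of Corollary 8, w.h.p. $\hat h>1/2$ and $h=0$. This contradicts (b). ∎

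### 3.2 Certifying a Nomination

Now let $t=\lceil\tau_n+C\rceil$. For a pair $e$ and $g\in\{0,1\}$, define
$$D_e(g)=g+(1-2g)\,\frac{G_1(e)-(1-\rho)P(e)}{\rho}.$$
Since $\mathbb E[G_1(e)\mid G_2]=(1-\rho)P(e)+\rho G_2(e)$, we have
$$\mathbb E[D_e(g)\mid G_2,U]=\mathbb 1\{g\ne G_2(e)\}.$$
Thus $D_e(g)$ is an unbiased estimate of whether a reported value $g$ has been altered.

For a $t$-tuple $S$, put $\mu_S(\sigma)=\mathbb E N_S^{G_2}(\sigma)$. Call $S$ *typical in $G$* if
$$|N_S^G(\sigma)-\mu_S(\sigma)|\le16\sqrt{\mu_S(\sigma)}$$
for all but at most $2^t/100$ patterns $\sigma$.

> **Algorithm 1: Testing an alignment**
>
> **Input:** $G_1$, $\mathfrak o(H)$ and a bijection $\pi:V\to W$. Put $G=\mathfrak o(H)^\pi$.
>
> **1.** Check that $\sum_{y\ne x}D_{xy}(G(x,y))\le n^{2/3}$ for every $x$.
>
> **2.** Check that every $t$-tuple is typical in $G$.
>
> **3.** Check that every $t$-tuple $S$ satisfies
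> $$Z_S:=\sum_{x\notin S}\frac{\sum_{s\in S}D_{sx}(G(s,x))}{\sqrt{N_S^G(\sigma_S^G(x))}}\ \le\ \lambda:=\frac t\rho\sqrt{2^t\log n}.$$
>
> **Output:** $\pi$ *passes* if all checks hold.

**Theorem 9.** *Let $\rho\in(0,1]$ and let $C$ be large enough.*

*i. On clean data, $\mathfrak o$ passes w.h.p.*

*ii. Uniformly over $t$-sparing adversaries, w.h.p. every bijection that passes agrees with $\mathfrak o$ on all of $V\setminus V_{\mathcal A}$.*

The proof is in Appendix B. Since part ii covers all bijections at once, the alignment being tested may come from any algorithm. When it passes, it reveals the verification function of every VN rule.

*Proof of Theorem 4.ii.* If some $\pi$ passes, list $\pi(V^*)$ first and set $\hat h=\nu$. Otherwise report failure by returning a uniformly random list and $\hat h=0$. A random list has $h\neq0$ with probability at most $\nu k_n/n$. Theorem 9 now gives (a) and (b). ∎

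**Remark 10 (Consistency classes).** For $k_n\geq\nu$, the attack of Corollary 8 leaves the Bayes error vanishing. Indeed, a rule that knows the targets can find a passing $\pi$ and nominate the $\pi(u_i)$. On clean data these are w.h.p. the $\mathfrak o(u_i)$, so by Theorem 7.ii they are w.h.p. the $\mathfrak o(v_i)$ under attack. The attack therefore moves the distribution outside the consistency class of $\Phi$, in the sense of [1], with excess recall error tending to one.

## 4 Discussion

Unsupervised verification fails over the class of all nominatable distributions [1]. In a dense correlated blockmodel, an influencer can reproduce this failure, but only by controlling all except about $\log_2\log n$ vertices. Against any smaller influencer, the success of a suitable rule can be verified with no seeds and no user in the loop. Below the threshold, Theorem 7.i also shows that a regularizer acting on the second graph alone, such as degree trimming, sees exactly the clean distribution.

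Density matters. Suppose that $G_2$ has maximum degree $d$, and that some $u$ at distance at least three from $v^*$ has the same degree as $v^*$. Exchanging the two vertices and their neighborhoods gives an isomorphic graph, spares $v^*$, and contaminates at most $2d^2$ vertices. We have not determined the threshold at vanishing densities.

Our positive result also uses the assumption of [1] that the adversary does not see $G_1$. Finally, the results are statistical. Testing one alignment takes time $n^{O(\log\log n)}$, and we do not know whether the same threshold is attainable in polynomial time.

## Appendix A. Proof of Theorem 7

We analyze Steps 1–4 with any $M\in[1,\log n]$ in (2), and write $G'_M$ for the resulting graph. All estimates are uniform in the targets.

### The size of the flow

For $j\ge1$ we have $j^{-2}\le6/((j+1)(j+2))$. Hence, for large $n$,
$$\Lambda=2^\nu\sum_{j=1}^r\binom rj j^{-2}\le\frac{24\cdot2^t}{r^2}\le24\cdot2^{-C}\log n.\tag{3}$$
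Also $\Lambda\ge(2^t-2^\nu)/t^2\to\infty$. By Parseval's identity,
$$\sum_{a,\sigma}\frac{f_a(\sigma,i)^2}{w_a(\sigma)}\le\begin{cases}\mathcal E_0,&i\le\nu,\\ \mathcal E_1,&i>\nu.\end{cases}\tag{4}$$
In a good configuration, therefore, $|\bar f|=O(\sqrt{n\log n})$, and Step 4 changes at most $n^{1/2+o(1)}$ pairs. Each cell has at least $\beta n\eta^t/2=n^{1-o(1)}$ vertices. So Step 4 is well defined and selects at most half of each cell.

**Lemma 11.** *We have $\mathbb P(\mathcal E_0>Mn)\le2^{\nu+1}/M$, and the other conditions in (2) hold w.h.p.*

*Proof.* Given $T$ and $T'$, the $2|O|$ patterns are independent. Thus $\mathbb E\alpha_a(I)^2=2|O_a|$ for $I\neq\emptyset$, and Markov's inequality gives the first claim. Chernoff's bound gives the condition on cell sizes.

We may write $\mathcal E_1=\|\sum_\ell\xi_\ell\|^2$ with one independent centered vector $\xi_\ell$ for each pattern. Its coordinates are $\pm\chi_{a,I}/|I^\circ|$ for its own block $a$, and zero for the other blocks. Since $\sum_I\chi_{a,I}(\sigma)^2=1/w_a(\sigma)$, we have $\|\xi_\ell\|^2\le\eta^{-t}$. Orthonormality gives $\mathbb E\|\xi_\ell\|^2=\Lambda$ and $\mathbb E\langle\xi_\ell,\xi_m\rangle^2\le\Lambda$ for $\ell\ne m$.

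The variables $\|\xi_\ell\|^2$ and $\langle\xi_\ell,\xi_m\rangle$, $\ell<m$, are pairwise uncorrelated. Therefore
$$\mathbb E\mathcal E_1\le2n\Lambda,\qquad \operatorname{Var}\mathcal E_1\le2n\eta^{-2t}+8n^2\Lambda=o(n^2\Lambda^2).$$
Chebyshev's inequality finishes the proof. ∎

### Reversibility

**Lemma 12.** *The pairs $(G_2,G'_M)$ and $(G'_M,G_2)$ have the same law.*

*Proof.* Fix $T$ and $T'$. Configurations that are not good do not move. Let $g$ be good, and let $g'$ be a possible outcome of Step 4. The histograms of $g'$ are $(z',z)$. Hence $g'$ is good, and its rounded flow is $-\bar f$.

The graphs $g$ and $g'$ are equally likely values of $G_2$. Indeed, the pairs joining $T\cup T'$ to $O$ contribute $\prod_{a,\sigma}w_a(\sigma)^{z_a(\sigma)+z'_a(\sigma)}$ to both probabilities. The pairs inside $T\cup T'$ are permuted by the block-preserving map $\phi$, and the remaining pairs are unchanged.

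By the antisymmetry in (1), undoing the flips is an allowed choice from $g'$. Distinct choices give distinct graphs. The number of choices from $g$ is the product of a count determined by $(z,\bar f)$ and the corresponding count for $(z',-\bar f)$. From $g'$, the same two factors occur in the opposite order. The two transition probabilities are therefore equal. Averaging over $T$ and $T'$ proves the lemma. ∎

### The second moment

**Lemma 13.** *Let $C$ be large enough. For each fixed $M\geq1$, the likelihood ratio $L$ of $(G_1,G'_M)$ with respect to $(G_1,G_2)$ satisfies $\mathbb E L(G_1,G_2)^2\le C_M$ for large $n$, where $C_M$ is a constant.*

*Proof.* Let $\mathsf K(g,g')$ be the transition kernel from $G_2$ to $G'_M$, and let $p(\cdot\mid g)$ be the law of $G_1$ given $G_2=g$. Lemma 12 gives
$$L(g_1,g)=\sum_{g'}\mathsf K(g,g')\frac{p(g_1\mid g')}{p(g_1\mid g)}.$$
Run Steps 1–4 twice, independently, on the same $G_2$. Let $F$ and $\tilde F$ be the two sets of changed pairs. Expand $L^2$ and integrate over $G_1$ one pair at a time. A pair outside $F\cap\tilde F$ contributes the factor 1. A pair in $F\cap\tilde F$ contributes one plus the $\chi^2$-divergence between two Bernoulli laws whose means differ by $\rho$. This factor is at most
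$$\kappa=1+\frac{\rho^2}{(1-\rho)\eta^2}.$$
Consequently $\mathbb EL^2\le\mathbb E\kappa^{|F\cap\tilde F|}$.

Let $R$ consist of the v.o.i. and the targets, and let $\Gamma,\tilde\Gamma$ be the sets of secret vertices in the two runs. Call a pair *inner* if both endpoints lie in $R\cup\Gamma\cup\tilde\Gamma$, and *outer* otherwise. Write $|F\cap\tilde F|=X_{\rm in}+X_{\rm out}$ accordingly.

*Inner pairs.* Always $X_{\rm in}\le8t^2$. If $X_{\rm in}>2\nu^2$, some common pair is not inside $R$. Then $\tilde\Gamma$ contains an endpoint of a pair in $F$, or $\Gamma$ contains an endpoint of a pair in $\tilde F$. The set $\tilde\Gamma$ is independent of $F$ and contains any given vertex with probability $O(t/n)$. Since $|F|\le n^{1/2+o(1)}$, symmetry gives
$$\mathbb P(X_{\rm in}>2\nu^2)\le n^{-1/2+o(1)}.$$
As $\kappa^{8t^2}=n^{o(1)}$, the Cauchy–Schwarz inequality yields
$$\mathbb EL^2\le\big(\kappa^{2\nu^2}+o(1)\big)\big(\mathbb E\kappa^{2X_{\rm out}}\big)^{1/2}.\tag{5}$$

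*Outer pairs.* Condition on $G_2$ and on the tuples in both runs. We may assume that both configurations are good, since otherwise $F\cap\tilde F=\emptyset$. Let $q_e$ and $\tilde q_e$ be the conditional probabilities that $e\in F$ and $e\in\tilde F$.

Step 4 samples without replacement, independently across cells, and uses at most half of any cell. Hence every set $J$ of outer pairs satisfies $\mathbb P(J\subset F)\le\prod_{e\in J}2q_e$, and likewise for $\tilde F$. The conditional expectation of $\kappa^{2X_{\rm out}}$ is therefore
$$\sum_J(\kappa^2-1)^{|J|}\,\mathbb P(J\subset F)\,\mathbb P(J\subset\tilde F)\le\exp\Big(4\kappa^2\sum_{e\text{ outer}}q_e\tilde q_e\Big).\tag{6}$$

If $x$ is the $i$-th vertex of $T$, then (2) and (4) give
$$\sum_{y\in O}q_{xy}^2\le\sum_{a,\sigma}\frac{\bar f_a(\sigma,i)^2}{z_a(\sigma)}\le\frac4{\beta n}\sum_{a,\sigma}\frac{f_a(\sigma,i)^2+1}{w_a(\sigma)}\le\begin{cases}5M/\beta,&i\le\nu,\\ 13\Lambda/\beta,&i>\nu.\end{cases}$$
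The same bounds hold for $T'$ and for the second run. An outer pair contributes to (6) only if it has an endpoint in $R\cup(\Gamma\cap\tilde\Gamma)$. By Cauchy–Schwarz in each such row, (6) is at most
$$\exp\Big(\frac{40\kappa^2\nu M}\beta+\frac{52\kappa^2\Lambda}\beta\,|\Gamma\cap\tilde\Gamma|\Big).$$
By (3), we can choose $C$, independently of $M$, so that $52\kappa^2\Lambda/\beta\le\frac12\log n$. Expanding over subsets of $\Gamma$ gives
$$\mathbb E\,n^{|\Gamma\cap\tilde\Gamma|/2}\le\Big(1+\frac{2t\sqrt n}{\beta n-2\nu}\Big)^{2t}\longrightarrow1.$$
Thus $\mathbb E\kappa^{2X_{\rm out}}$ is bounded, and (5) proves the lemma. ∎

### Conclusion of the proof

Put $\mathfrak o'=\mathfrak o\circ\psi^{-1}$, taking $\psi$ to be the identity if the adversary stops at Step 3. Then $\mathfrak o'$ is uniform and independent of $(G_1,G')$, and $\mathfrak o(H)=\mathfrak o'(G')$. Part i follows from Lemma 12.

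By Lemma 11, the configuration is good w.h.p., and then $\mathfrak o(v_i)=\mathfrak o'(u_i)$ for all $i$. For fixed $M$, we can couple $G'$ and $G'_M$ to agree unless $\mathcal E_0>Mn$. Lemmas 11 and 13 and Cauchy–Schwarz give
$$\mathbb Q_n(E_n)\le\sqrt{C_M\,\mathbb P_n(E_n)}+2^{\nu+1}/M+o(1).$$
Let $n\to\infty$ and then $M\to\infty$. ∎

## Appendix B. Proof of Theorem 9

Identify $W$ with $V$ through $\mathfrak o$, so that the true alignment is the identity. Write $N_S=N_S^{G_2}$. For large $n$,
$$2^t\ge\tfrac13\,2^Ct^2\log n,\qquad \mu_S(\sigma)\ge\eta^t(n-t)=n^{1-o(1)}.\tag{7}$$

Given $(G_2,U)$, the variables $D_e(g)$ are independent over $e$, and each has a range of length $1/\rho$. For any values $g_e$ and weights $a_e$ determined by $(G_2,U)$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_ea_e\big(D_e(g_e)-\mathbb 1\{g_e\ne G_2(e)\}\big)\Big|>s\ \Big|\ G_2,U\Big)\le2\exp\Big(-\frac{2\rho^2s^2}{\sum_ea_e^2}\Big).\tag{8}$$

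### Only one alignment can pass

A proposed alignment may depend on $G_1$, so (8) does not apply to it directly. The next lemma removes this dependence.

**Lemma 14.** *There is a bijection $\pi_1$, determined by $(G_2,H)$, such that w.h.p. no other bijection satisfies Check 1.*

*Proof.* We first show that w.h.p. every permutation $\phi$ moving $m$ vertices satisfies
$$d(G_2^\phi,G_2)\ge\eta mn/13.\tag{9}$$
Such a permutation moves at least $m(n-2)/2$ pairs. Its cycles on these pairs contain at least $m(n-2)/6$ disjoint couples $(e,\phi e)$. The two indicators in a couple differ with probability at least $\eta$, independently across couples. By Chernoff's bound, (9) fails with probability at most $e^{-\eta m(n-2)/48}$. There are at most $n^m$ such permutations, so a union bound proves the claim. For transpositions, (9) shows that any two rows of $G_2$ differ in at least $\eta n/13$ places.

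Let $\pi_0$ minimize $d(H^{\pi_0},G_2)$. By (8) and union bounds, the following hold w.h.p.

- For all $n!$ bijections $\pi$, the sum $\sum_eD_e(H^\pi(e))$ is within $n^{5/3}$ of $d(H^\pi,G_2)$.
- For all $x,w\in V$, the sum $\sum_{y\ne x}D_{xy}(H(w,\pi_0y))$ is within $n^{2/3}$ of $\#\{y\ne x:H(w,\pi_0y)\ne G_2(x,y)\}$.

Suppose that $\pi$ satisfies Check 1. The first property gives $d(H^\pi,G_2)\le2n^{5/3}$, and so the same bound holds for $\pi_0$. The triangle inequality and (9), applied to $\pi_0^{-1}\pi$, show that $\pi$ and $\pi_0$ differ at $O(n^{2/3})$ vertices.

Fix $x$ and put $w=\pi x$. Replacing $\pi y$ by $\pi_0y$ in Check 1 changes the sum by $O(n^{2/3})$. By the second property, the vector $(H(w,\pi_0y))_y$ is within distance $O(n^{2/3})$ of row $x$ of $G_2$. Since the rows are far apart, $\pi^{-1}w$ is the index of the unique row nearest to this vector. This describes $\pi$ in terms of $(G_2,H)$ alone. Take $\pi_1$ to be the bijection so described, or the identity if there is none. ∎

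### Venn diagrams are well separated

**Lemma 15.** *There is $c_1>0$, independent of $C$, such that w.h.p. the following hold.*

*(a) Every $t$-tuple $S$ is typical in $G_2$, and $N_S(\sigma)=(1+o(1))\mu_S(\sigma)$ uniformly in $S$ and $\sigma$.*

*(b) Any two distinct $t$-tuples $S,T$ satisfy at least one of:*

- *(b1) $N_T(\sigma)-N_S(\sigma)\ge\sqrt{\mu_T(\sigma)}$ for at least $c_12^t$ patterns;*
- *(b2) $N_T(\sigma)-N_S(\sigma)\le-40\sqrt{\mu_T(\sigma)}$ for at least $2^t/16$ patterns.*

*Proof.* The second claim in (a) follows from (7), Chernoff's bound and a union bound.

For the other claims, fix the tuples and Poissonize: replace the number of outside vertices in each block by an independent Poisson variable with the same mean. The numbers of outside vertices with each joint pattern become independent Poisson variables. The original law is recovered by conditioning on an event of probability at least $(e\sqrt n)^{-K}$. By (7), $n^{2t+K}e^{-c2^t}\to0$ for every $c>0$. It therefore suffices to bound each Poissonized failure probability by $e^{-c2^t}$.

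For typicality, each pattern violates its bound with probability at most $1/256$, by Chebyshev's inequality. These events are independent, so a binomial tail bound applies.

For (b), write $S=(s_1,\dots,s_t)$ and $T=(s'_1,\dots,s'_t)$, and choose $i$ with $s_i\ne s'_i$. Define
$$\Omega=\begin{cases}\{\sigma:\sigma_i=1\},&\text{if }s_i\notin T,\\ \{\sigma:\sigma_i=1,\ \sigma_j=0\},&\text{if }s_i=s'_j.\end{cases}\tag{10}$$
Then $|\Omega|\ge2^t/4$. Let $\Delta(\sigma)$ be the contribution to $N_T(\sigma)-N_S(\sigma)$ from vertices outside $S\cup T$. The omitted contribution is at most $t=o(\sqrt{\mu_T(\sigma)})$ in absolute value.

For $\sigma\in\Omega$, let $Y_\sigma$ count the outside vertices that have $T$-pattern $\sigma$ and are not adjacent to $s_i$. The $S$-pattern of such a vertex is not in $\Omega$. Hence
$$\Delta(\sigma)=Y_\sigma+R_\sigma\qquad(\sigma\in\Omega),$$
where the $Y_\sigma$ are independent Poisson variables, jointly independent of the $R_\sigma$. Writing $\mu=\mu_T(\sigma)$, we have $\eta\mu/2\le\mathbb EY_\sigma\le\mu$.

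Condition on all the $R_\sigma$. Call $\sigma$ *low* if $\mathbb EY_\sigma+R_\sigma\le-43\sqrt\mu$.

- If $\sigma$ is low, Chebyshev's inequality gives $\mathbb P(\Delta(\sigma)\le-41\sqrt\mu)\ge3/4$.
- Otherwise, the central limit theorem gives a constant $c_2=c_2(\eta)>0$ with
$$\mathbb P(\Delta(\sigma)\ge2\sqrt\mu)\ge\mathbb P(Y_\sigma-\mathbb EY_\sigma\ge45\sqrt\mu)\ge c_2.$$

At least $2^t/8$ patterns in $\Omega$ are of the same kind. If they are low, a binomial tail bound gives (b2), except with probability $e^{-c2^t}$. Otherwise it gives (b1) with $c_1=c_2/16$. ∎

### Conclusion of the proof

The squared weights in $Z_S$ sum to at most $t2^t$. So for a graph $G$ determined by $(G_2,U)$, inequality (8) shows that $Z_S$ differs from its conditional mean by more than $\lambda$ with probability at most $2n^{-2t}$. Hence w.h.p.
$$\big|Z_S-\mathbb E[Z_S\mid G_2,U]\big|\le\lambda\quad\text{for all }S.\tag{11}$$

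*Part i.* Here $G=G_2$, and the conditional means in Checks 1 and 3 vanish. The three checks hold w.h.p. by (8), Lemma 15(a) and (11), respectively.

*Part ii.* Put $G=H^{\pi_1}$, and work on the events of Lemmas 14 and 15 and of (11). Only $\pi_1$ can pass. Suppose that it passes and moves a vertex of $V\setminus V_{\mathcal A}$. Choose a $t$-tuple $T$ in $V\setminus V_{\mathcal A}$ containing that vertex, and put $S=\pi_1^{-1}(T)$. Then $S\ne T$ as tuples. No pair meeting $T$ was altered, so
$$N_S^G=N_T^H=N_T.\tag{12}$$

By Check 2 and Lemma 15(a), $S$ is typical in both $G$ and $G_2$. Thus, for all but $2^t/50$ patterns, both $N_T(\sigma)$ and $N_S(\sigma)$ are within $16\sqrt{\mu_S(\sigma)}$ of $\mu_S(\sigma)$. For these patterns, Lemma 15(a) gives $\mu_S(\sigma)=(1+o(1))\mu_T(\sigma)$, and so
$$|N_T(\sigma)-N_S(\sigma)|\le33\sqrt{\mu_T(\sigma)}.$$
This excludes (b2). Hence (b1) holds.

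Take a pattern $\sigma$ as in (b1). By (12), at least $\sqrt{\mu_T(\sigma)}$ vertices have $S$-pattern $\sigma$ in $G$ but not in $G_2$. Each forms a pair with some vertex of $S$ on which $G$ and $G_2$ differ. That pair has weight $N_T(\sigma)^{-1/2}\ge(2\mu_T(\sigma))^{-1/2}$ in $Z_S$. Together with Check 3 and (11), this gives
$$\frac{c_12^t}{\sqrt2}\le\mathbb E[Z_S\mid G_2,U]\le2\lambda.$$
It follows that $2^t\le8t^2\log n/(c_1\rho)^2$. This contradicts (7) once $2^C>24/(c_1\rho)^2$. None of the probability bounds depends on the adversary. ∎

## Appendix C. Proof of Theorem 5

We use the following standard bound [13]. If $\xi_1,\xi_2,\dots$ are i.i.d. integer vectors with a fixed finite support of affine dimension $D$, then
$$\sup_z\mathbb P(\xi_1+\dots+\xi_m=z)=O(m^{-D/2}).\tag{13}$$
In each application, the summands are the contributions of the block-1 vertices outside a bounded set, and we condition on all other contributions. Throughout, $G_1=G_2$.

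### Six vertices suffice

Say that $\pi$ passes if $\mathfrak o(H)^\pi=G_1$. The true alignment passes on clean data. If a passing alignment is wrong at a spared vertex, the argument for (12) gives distinct 6-tuples with $N_S=N_T$ in $G_2$. We show that w.h.p. there are none.

Fix $S\neq T$ and take $\Omega$ as in (10), choosing $s_i\notin T$ when possible. The contribution of an outside vertex to $(N_T(\sigma)-N_S(\sigma))_{\sigma\in\Omega}$ can be zero or any standard basis vector. By (13), $\mathbb P(N_S=N_T)=O(n^{-|\Omega|/2})$.

There are $O(n^6)$ pairs in which $S$ is a reordering of $T$, and these have $|\Omega|=16$. The other $O(n^{12})$ pairs have $|\Omega|=32$. The union bound is $O(n^{-2})$. Verifiability follows as in the proof of Theorem 4.ii.

### Five vertices do not

A *candidate* is a pair $(u,X)$, where $u\ne v_1$ lies in the block of $v_1$ and $X$ is a set of three further vertices. Call it *balanced* if

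- $v_1$ and $u$ have the same neighbors in $X$; and
- for each of the eight $X$-patterns, they have equally many neighbors with that pattern outside $X\cup\{v_1,u\}$.

Let $Y$ be the number of balanced candidates. We claim that $\liminf\mathbb P(Y>0)>0$.

*First moment.* The first condition has probability at least $1/8$ and is independent of the second. Let $L_\sigma$ count the outside vertices with $X$-pattern $\sigma$ that are adjacent to exactly one of $v_1,u$.

For a nonempty set $J$ of patterns, each outside vertex contributes to $\sum_{\sigma\in J}L_\sigma$ independently, with probability in $[\eta^4,1/2]$. Thus $\mathbb E(-1)^{\sum_{\sigma\in J}L_\sigma}\to0$. It follows that all eight counts are even with probability tending to $2^{-8}$.

Given even counts, each splits equally between $v_1$ and $u$ with probability at least $1/(2\sqrt n)$, independently of the others. There are $\Theta(n^4)$ candidates, so $\mathbb EY$ is bounded below by a positive constant.

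*Second moment.* Represent an outside vertex by its adjacency vector $g$. The second condition asks that every function in the eight-dimensional space
$$\mathcal L(u,X)=\big\{(g_{v_1}-g_u)\,\varphi(g_X)\ :\ \varphi:\{0,1\}^X\to\mathbb R\big\}$$
sum to zero over the outside vertices. All these functions vanish at $g=0$. By (13), two candidates are both balanced with probability $O(n^{-8+\delta/2})$, where $\delta=\dim\big(\mathcal L(u,X)\cap\mathcal L(u',X')\big)$.

Suppose that $u\ne u'$. A function in the intersection changes sign under exchanging $g_{v_1},g_u$ and under exchanging $g_{v_1},g_{u'}$. It is therefore alternating in three binary variables. Two of them are always equal, so the function vanishes. Hence $\delta=0$, and these $O(n^8)$ pairs contribute $O(1)$ to $\mathbb EY^2$.

Suppose that $u=u'$ and $|X\cap X'|=j\in\{0,1,2,3\}$. Then $\delta=2^j$, and there are $O(n^{7-j})$ such pairs. They contribute $O(n^{2^{j-1}-j-1})=O(1)$.

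Thus $\mathbb EY^2=O(1)$, and the inequality $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ proves the claim.

*The attack.* If $Y>0$, choose a balanced $(u,X)$. Let $\psi$ exchange $v_1$ and $u$. Within each $X$-pattern, let it exchange the outside vertices adjacent to $v_1$ but not $u$ with those adjacent to $u$ but not $v_1$. Let it fix everything else. Then $H=G_2^\psi$ spares the five vertices $X\cup\{v_1,u\}$. If $Y=0$, let $\psi$ be the identity.

With $\mathfrak o'=\mathfrak o\circ\psi^{-1}$, the observed data are $(G_1,\mathfrak o'(G_2))$, and $\mathfrak o'$ is uniform and independent of the graphs. So any $(\Phi,\hat h)$ satisfying Definition 3 w.h.p. ranks $\mathfrak o'(v_1)$ first and has $\hat h>1/2$. When $Y>0$, however, the true counterpart is $\mathfrak o(v_1)=\mathfrak o'(u)$. Hence $h=0$ and $\hat h>1/2$ with probability bounded away from zero, contradicting (b). ∎
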